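\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\mX}{\mathcal X}
\newcommand{\mC}{\mathcal C}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mI}{\mathcal I}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mK}{\mathcal K}
\newcommand{\mN}{\mathcal N}
\newcommand{\mT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf Large-sample properties of imputation and moment estimators for logistic regression with covariates missing at random and possibly no complete cases}
\end{center}
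\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study logistic regression with blocks of covariates that are missing at random (MAR) and have an unspecified distribution. For two categorical blocks, Tran et al.\ (2023) obtained a normal limit for a multiple imputation (MI) estimator, assuming that complete cases occur in every stratum and that the number of imputations diverges. We show that complete cases are not needed. Information on the coefficients comes from pairs of missingness patterns, one among controls and one among cases, that together cover all blocks. For any number of categorical blocks, we give an MI estimator that attains the semiparametric efficiency bound with a single imputation. A moment estimator extends the result to continuous covariates. We also count the informative equations in the categorical model. Generically, the coefficients are identified if this count exceeds their number, and unidentified if it is smaller. In particular, with three or more covariates it suffices to record a random half of them for each subject, and less than half does not suffice. As complete cases become rare, the efficiency gain over the first estimator of Tran et al.\ is unbounded. Their second estimator is shown to be inconsistent in general.
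\end{abstract}

\section{Introduction}
Incomplete covariates are a routine obstacle in regression analysis. Most methods for them assume that the data are missing at random (MAR), so that the chance of a missingness pattern is determined by recorded values (Rubin, 1976). Most also assume that each subject has a positive chance of being a complete case. The second assumption fails by design in split questionnaires (Raghunathan and Grizzle, 1995), and it fails when studies that measured different risk factors are pooled.

Weighting and likelihood methods have been studied at length. Robins et al.\ (1994) characterized the efficient estimators for regression with missing covariates, and Wang et al.\ (1997) used estimated selection probabilities as weights. Ibrahim (1990) and Vach and Schumacher (1993) studied maximum likelihood with categorical covariates. For nonmonotone patterns, Berrett (2024) constructed efficient estimators of linear functionals under smoothness conditions, and Xu et al.\ (2025) gave closed-form approximations to the optimal estimating function. The efficiency theories of Robins et al., Berrett, and Xu et al.\ require complete cases. Ray Choudhury et al.\ (2026) obtained minimax rates for logistic regression with an unknown covariate distribution. Their covariates are deleted independently and completely at random, so complete cases again have positive probability.

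Other problems can be solved without complete cases. Linear regression needs only pairwise moments (Loh and Wainwright, 2012). Two-sample instrumental variables and data fusion deal with an outcome that is never recorded together with some covariates (Angrist and Krueger, 1992; Evans et al., 2018). These arguments do not apply to the logistic score, which depends on all covariates jointly.

Turning to multiple imputation (MI), Lee et al.\ (2023), building on Wang and Chen (2009), proposed two methods, MI1 and MI2, for two categorical blocks that are missing separately or simultaneously. Theorems 1 and 2 of Tran et al.\ (2023) state that both estimators are consistent and asymptotically normal when all four patterns have positive probability and the number of imputations $M$ diverges.

This paper strengthens their main result. We allow any number of blocks, any $M\ge1$, and selection probabilities that vanish, including that of a complete case. The limiting covariance is the efficiency bound. We also treat continuous covariates and determine which categorical designs generically identify the coefficients. To our knowledge, identification and efficient estimation without complete cases have not been established before for this model.

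Section 2 describes the model and the estimators. Section 3 states the asymptotic results. Section 4 compares them with MI1 and MI2 and gives examples. Section 5 concludes, and the Appendix contains the proofs.

\section{Model and Methods}
\subsection{Logistic Regression Model with Missing Blocks}
Let $Y\in\{0,1\}$, and let $X=(X_1,\dots,X_K)$ consist of blocks $X_k\in\R^{p_k}$. The vector $V=(Z,W)$ of further covariates and surrogates is always observed. It takes finitely many values $v$, called strata. The model is
\begin{equation}\label{model}
P(Y=1\mid X,V)=H(\eta),\qquad \eta=\beta\T\mX,\qquad \mX=(1,X\T,Z\T)\T\in\R^d,
\end{equation}
where $H(u)=1/(1+e^{-u})$ and the law of $(X,V)$ is unspecified. We write $b$ for a candidate value of $\beta$, and $a_v(b)$ for the contribution of the intercept and $Z$ to $b\T\mX$ in stratum $v$. For $S\subseteq[K]=\{1,\dots,K\}$, put $x_S=(x_k)_{k\in S}$ and $b_S\T x_S=\sum_{k\in S}b_k\T x_k$.

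Let $R$ be the set of observed blocks. The data are $n$ independent copies of $O=(Y,V,R,X_R)$, and $\Pn$ denotes their empirical law. The MAR assumption is
\begin{equation}\label{mar}
P(R=S\mid Y,X,V)=\pi_S(Y,V),\qquad S\subseteq[K],
\end{equation}
with unknown $\pi_S$. For $K=2$ this is the model of Tran et al.\ (2023), except that we let any $\pi_S(y,v)$ be zero.

A \emph{class} is a triple $c=(y,v,S)$ with $\pi_c=\pi_S(y,v)>0$. We call $(S,T)$ a \emph{covering pair} in stratum $v$ if $(0,v,S)$ and $(1,v,T)$ are classes and $S\cup T=[K]$. Finally, with $a^{\otimes2}=aa\T$, let
\[
\sigma=\mX\{Y-H(\eta)\},\qquad \sigma_S=\E(\sigma\mid Y,V,X_S),\qquad G=\E(\sigma^{\otimes2}).
\]
The observed-data score for $\beta$ is $\sigma_R$.

\subsection{Review of the MI1 and MI2 Methods}
Both methods create $M$ completed data sets, with design vectors $\mX_{il}$, and solve
\begin{equation}\label{UM}
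U_M(b)=\frac1{M\sqrt n}\sum_{i=1}^n\sum_{l=1}^M\mX_{il}\{Y_i-H(b\T\mX_{il})\}=0 .
\end{equation}
MI1 draws donors from the complete cases that match all observed values of the recipient. MI2 matches on $(Y,V)$ only, and draws from all subjects for whom the required blocks are observed. Theorem 1 of Tran et al.\ (2023) gives MI1 the limiting covariance $\Delta_{M1}=G^{-1}\E(\Phi^{\otimes2})G^{-1}$ as $M,n\to\infty$, where
\begin{equation}\label{Phi}
\Phi=\frac{\one\{R=[2]\}}{\pi_{[2]}(Y,V)}\Big\{\sigma-\sum_{S\ne[2]}\pi_S(Y,V)\sigma_S\Big\}+\one\{R\ne[2]\}\sigma_R .
\end{equation}

\subsection{Proposed MI Estimation Method}
Suppose that $(X,V)$ has a known finite support $\mC$, with positive probabilities $q(x,v)$. (If complete cases occur in every stratum, the values seen among them equal $\mC$ with probability tending to one.) Let $p_b(y\mid x,v)$ be the logistic probability and $\Theta$ a compact parameter set.

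\begin{description}
\item[Step 1. Fitting.] Let $(\wt\beta,\wt q)$ be any maximizer of
\[
\sum_{i=1}^n\log\sum_{x:\,x_{R_i}=X_{i,R_i}}p_b(Y_i\mid x,V_i)\,q'(x,V_i)
\]
over $b\in\Theta$ and probability vectors $q'$ on $\mC$. Let $w(x\mid o)$ be the fitted probability of $X=x$ given $O=o$.
\item[Step 2. Imputation.] If $n_o$ subjects have $O_i=o$, round the numbers $Mn_ow(x\mid o)$ up or down so that their sum remains $Mn_o$. Assign the values $x$, with these multiplicities and in any order, to the $M$ copies of those subjects.
\item[Step 3. Analysis.] Let $\wh\beta_M$ solve Equation~\eqref{UM}.
\end{description}

The likelihood is that of Ibrahim (1990) and Vach and Schumacher (1993), and its efficiency in the presence of complete cases is classical. The rounding is a form of balanced imputation (Kalton and Kish, 1984; Chauvet et al., 2011). The new difficulty is that without complete cases $q$ is in general unidentified, so $w$ need not converge to the true conditional law.

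\subsection{Proposed Moment Estimation Method}
Now let the law of $X$ be arbitrary, and put $Q_v(dx)=P(Y=0,V=v,X\in dx)$. The density-ratio form of \eqref{model} (Anderson, 1979) is $P(Y=y,V=v,X\in dx)=e^{y\eta}Q_v(dx)$. For a class $c=(y,v,S)$, let $\delta_c$ and $\delta_{yv}$ indicate the events $(Y,V,R)=c$ and $(Y,V)=(y,v)$. For a function $g$ of $x_S$, define
\begin{equation}\label{theta}
\theta_c(g)=\frac{\E\{\delta_cg(X_S)\}}{\pi_c}=\int g\,e^{y\eta}\,dQ_v .
\end{equation}
It is estimated by $\wh\theta_c(g)=\Pn(\delta_cg)/\wh\pi_c$, where $\wh\pi_c=\Pn\delta_c/\Pn\delta_{yv}$. With $\bar g=\E(g\mid Y=y,V=v)$, the influence function of this estimator is
\[
\varphi_c[g]=\delta_c(g-\bar g)/\pi_c+\delta_{yv}\bar g-\theta_c(g).
\]

Call distinct classes $c=(y,v,S)$ and $c'=(y',v,T)$ \emph{linked} if $y=y'$, or if $(y,y')=(0,1)$ and $S\cup T=[K]$. For linked classes and a function $h$ of $x_{S\cap T}$, set
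\begin{equation}\label{m}
m(b)=\theta_c(g_b)-\theta_{c'}(g_b'),\qquad
(g_b,g_b')=\begin{cases}(h,\ h),&y=y',\\[1mm]
\big(he^{a_v(b)+b_S\T x_S},\ he^{-b_{S^c}\T x_{S^c}}\big),&y\ne y'.\end{cases}
\end{equation}
The second line splits the odds into a factor that is observed for controls and a factor that is observed for cases. It gives $m(\beta)=0$ without using the joint law of the blocks. The product form of an exponential was exploited for independently missing entries by Goel et al.\ (2019). Seeking all moments that are free of a nuisance distribution is in the spirit of Bonhomme (2012).

Let $h$ run through the constant $1$ and the indicators of lower orthants with rational corners. Enumerate the resulting functions as $m_1,m_2,\dots$, and put
\[
D_j=\nabla m_j(\beta),\qquad \psi_j=\varphi_c[g_\beta]-\varphi_{c'}[g'_\beta].
\]
In the sample we fix the order in advance and skip triples $(y,v,S)$ that contain no subject. This gives the population list with probability tending to one.

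Let $\wh m(b)$ be the vector of sample versions of the first $\kappa=\lceil\log n\rceil$ functions, or of all of them if there are fewer. Let $\check\beta$ minimize $\sum_{j\le\kappa}2^{-j}|\wh m_j(b)|$ over $\Theta$. Write $\wh D$ for the Jacobian of $\wh m$ at $\check\beta$. Put $\wh\Omega=\Pn\wh\psi^{\otimes2}$, where $\wh\psi$ is $(\psi_j)_{j\le\kappa}$ with $\check\beta$ and sample averages in place of the unknowns. The estimator is
\begin{equation}\label{gmm}
\wh\beta_G=\check\beta-\wh\mJ^{-1}\wh D\T\wh\Gamma\,\wh m(\check\beta),\qquad
\wh\Gamma=(\wh\Omega+\kappa^{-1}\mathrm{Id})^{-1},\qquad \wh\mJ=\wh D\T\wh\Gamma\wh D .
\end{equation}
This is the generalized method of moments, with a growing list of equations as in Chamberlain (1987) and a regularized weight as in Carrasco and Florens (2000).

\section{Asymptotic Results}
The nuisance tangent space $\mT$ is the closed span of two families. The first consists of $\E\{s(X,V)\mid O\}$ for bounded $s$ with mean zero. The second consists of the functions of $(R,Y,V)$ with mean zero given $(Y,V)$. By \eqref{mar}, the second family is orthogonal to the first and to $\sigma_R$. Let $\mT^\perp$ be the orthogonal complement of $\mT$ among square-integrable functions of $O$ with mean zero.

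Let $\ell$ and $\ell_0$ be the projections of $\sigma_R$ on $\mT^\perp$ and on the closed span of the $\psi_j$, respectively. Put
\[
\mI=\E(\ell^{\otimes2}),\qquad \mJ=\E(\ell_0^{\otimes2}).
\]
Thus $\ell$ is the efficient score, and $\mI^{-1}$ is the lower bound for the asymptotic covariance of regular estimators (van der Vaart, 1998, Chapter 25). We call $b$ \emph{equivalent} to $\beta$ if, with some covariate law (on $\mC$ in the categorical model), it produces the true law of $O$. We use the following conditions.

\begin{description}
\item[(C1)] $\beta$ is interior to the compact convex set $\Theta$, and $\E e^{t\|X\|}<\infty$ for every $t$.
\item[(C2)] Each stratum $v$ satisfies (a) or (b).

(a) $\pi_{[K]}(y,v)>0$ for $y=0,1$.

(b) Given $V=v$, $X$ is bounded and has a density, bounded above and away from zero, with respect to a product $\mu_1\otimes\dots\otimes\mu_K$ of probability measures. No $\beta_k\T x_k$ is $\mu_k$-almost surely constant.
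\item[(C3)] The vectors $D_j$ span $\R^d$.
\item[(C4)] No other point of $\Theta$ is equivalent to $\beta$.
\item[(C5)] $\beta$ is the only common zero of the $m_j$ in $\Theta$.
\end{description}

Condition (C2)(b) places no restriction on the selection probabilities. For categorical blocks, its density requirement says only that all combinations of the levels present in the stratum are possible.

\begin{lemma}\label{lem1}
Assume (C1).
\begin{description}
\item[(i)] For every $j$, $m_j(\beta)=0$, $\psi_j\in\mT^\perp$ and $\E(\psi_j\sigma_R)=-D_j$. If $y=y'$ in \eqref{m}, then $D_j=0$. Otherwise
\begin{equation}\label{D}
D_j=\int h\,e^{a_v(\beta)+\beta_S\T x_S}\,\mX\,dQ_v .
\end{equation}
Consequently the range of $\mJ$ is the span of the $D_j$.
\item[(ii)] Under (C2), the closed span of the $\psi_j$ is $\mT^\perp$. Hence $\ell_0=\ell$ and $\mJ=\mI$. In particular, $\mI=0$ if no stratum has a covering pair.
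\end{description}
\end{lemma}

Under (C2), therefore, (C3) says that $\mI$ is nonsingular. So (C3) and (C4) are necessary for regular root-$n$ estimation. Condition (C5) implies (C4), because an equivalent $b$ is a zero of every $m_j$.

In the setting of Tran et al.\ (2023), (C2)(a) holds and $G$ is nonsingular. The pair $S=T=[K]$ then gives (C3) and (C5), since its equations force $e^{b\T\mX}=e^{\beta\T\mX}$ almost surely. The next theorem thus covers their categorical model.

\begin{theorem}\label{thm1}
Let $(X,V)$ have finite support, and assume (C1)--(C4). For every sequence $M=M_n\ge1$, including $M=1$,
\[
\sqrt n(\wh\beta_M-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\mI^{-1}\ell(O_i)+o_p(1)\ \xrightarrow{d}\ \mathrm N(0,\mI^{-1}).
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let the law of $X$ be arbitrary, and assume (C1), (C3) and (C5). Then $\wh\mJ\xrightarrow{p}\mJ$ and
\[
\sqrt n(\wh\beta_G-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\mJ^{-1}\ell_0(O_i)+o_p(1)\ \xrightarrow{d}\ \mathrm N(0,\mJ^{-1}).
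\]
If (C2) also holds, then $\mJ=\mI$ and $\wh\beta_G$ is efficient.
\end{theorem}

Theorem~\ref{thm2} needs no smoothness of the covariate law, and its normal limit allows coefficients equal to zero. The proof that $\wh\mJ$ is consistent uses only the root-$n$ consistency of $\check\beta$. Hence $\wh\mJ^{-1}$, computed at $\wh\beta_M$, consistently estimates the covariance in Theorem~\ref{thm1}.

We next determine when (C3) and (C4) hold. Suppose that the support of $X$ in stratum $v$ is $\mC_{1v}\times\dots\times\mC_{Kv}$, where $\mC_{kv}$ has $L_{kv}<\infty$ points and affinely spans $\R^{p_k}$. Let $\mathcal W_v$ be the set of $\omega\in\prod_k\{0,\dots,L_{kv}-1\}$ such that
\[
\{k:\omega_k\ne0\}\subseteq S\quad\text{and}\quad\{k:\omega_k\ne1\}\subseteq T
\quad\text{for some classes }(0,v,S),\ (1,v,T).
\]
Put $N_v=|\mathcal W_v|$ and $N=\sum_vN_v$. Note that $N_v\ge1$ exactly when stratum $v$ has a covering pair.

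Call $\beta$ \emph{generic} if $\sum_k\tau_k\beta_k\T(x_k-x_k')\ne0$ whenever $x,x'$ are support points in one stratum, $\tau\in\{-1,0,1\}^K$, and some $\tau_k(x_k-x_k')$ is nonzero. This excludes finitely many hyperplanes and implies (C2)(b).

\begin{theorem}\label{thm3}
In this setting let $\beta$ be generic.
\begin{description}
\item[(i)] If $N=0$, then for every positive $q$ all $b$ in a neighborhood of $\beta$ are equivalent to $\beta$.
\item[(ii)] Suppose that the values of $(1,Z\T)\T$ in the strata with $N_v\ge1$ span $\R^{1+\dim Z}$. Then, for Lebesgue-almost every $q$,
\[
\rank\mI=\min(N,d),
\]
and the following statements hold. If $N<d$, every neighborhood of $\beta$ contains another equivalent value. If $N>d$, no other point of $\R^d$ is equivalent to $\beta$, so (C3) and (C4) hold.
\end{description}
\end{theorem}

By \eqref{D}, the spanning assumption in (ii) is necessary for (C3). When $N=d$, the rank formula makes $\beta$ an isolated zero of the $m_j$, so Theorem~\ref{thm1} applies if $\Theta$ is small enough.

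\section{Comparison and Examples}
\subsection{Comparison with MI1 and MI2}
\begin{proposition}\label{prop}
Let $K=2$, let $(X,V)$ have finite support, and let $G$ be nonsingular.
\begin{description}
\item[(i)] If all selection probabilities are positive, then $\Delta_{M1}-\mI^{-1}$ is positive semidefinite.
\item[(ii)] Let $\pi^0$ give probability zero to complete cases and positive probability to the other three patterns. Assume (C2)(b) and (C3) under $\pi^0$, and put $\pi_S=(1-\varepsilon)\pi^0_S+\varepsilon\one\{S=[2]\}$. As $\varepsilon\downarrow0$, $\mI^{-1}$ stays bounded, whereas every eigenvalue of $\Delta_{M1}$ is at least a positive constant times $1/\varepsilon$.
\item[(iii)] There is a model that satisfies the conditions of Tran et al.\ (2023) and in which MI2 is inconsistent for every sequence $M_n$.
\end{description}
\end{proposition}

By (iii), Theorem 2 of Tran et al.\ (2023) does not hold as stated. The proof of their Lemma 1(ii) replaces the score of an imputed record by the donor's own score. The two differ because the record keeps the recipient's observed block.

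\subsection{Examples}
\textbf{Example 1: two blocks that are never observed together.} Let $K=2$ and $\pi_{[2]}\equiv0$, and let $\pi_{\{1\}}$ and $\pi_{\{2\}}$ be positive. Each stratum supplies the equation
\begin{equation}\label{two}
e^{a_v(\beta)}\,\frac{\E(e^{\beta_1\T X_1}\mid Y=0,V=v)}{\E(e^{-\beta_2\T X_2}\mid Y=1,V=v)}=\frac{P(Y=1\mid V=v)}{P(Y=0\mid V=v)}
\end{equation}
and its counterpart with the blocks exchanged. Thus $N_v=2$, however many levels the blocks have. Under the assumptions of Theorem~\ref{thm3}(ii), more than $d/2$ strata generically identify $\beta$, and fewer than $d/2$ do not. The layout of Study 1 in Tran et al.\ (2023) has eight strata and $d=4$, so generically it needs no complete cases.

\medskip\noindent
\textbf{Example 2: half of the covariates.} Take $K\ge3$ scalar categorical covariates with product support and no $V$, so that $d=K+1$. Record a uniformly chosen set of $r$ covariates for each subject. If $r<K/2$, then $N=0$ and a generic $\beta$ is unidentified. If $r\ge K/2$, counting only $\omega\in\{0,1\}^K$ gives
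\[
N\ge\sum_{j=K-r}^r\binom Kj>K+1 .
\]
Indeed, the sum is at least $6$ for $K=3$ and at least $\binom K2$ for $K\ge4$. Hence root-$n$ estimation is generically possible if and only if $r\ge K/2$, and $\wh\beta_M$ is then efficient.

\medskip\noindent
\textbf{Example 3: continuous covariates.} Use the same design with $r>K/2$, and let $X$ be normal among controls, with nonsingular covariance $\Sigma$. It is then normal among cases with the same covariance. We verify (C3) and (C5) for every $\beta$.

For a covering pair $(S,T)$, put $A=S\cap T\ne\emptyset$. If all $m_j(b)$ vanish, then both versions of \eqref{two} hold at $b$ conditionally on $X_A=x_A$, with blocks $S\setminus T$ and $T\setminus S$ and with $b_0+b_A\T x_A$ in place of $a_v$. Add their logarithms. The quadratic terms cancel, leaving
\[
b_0+b_{[K]}\T\nu(x_A)=\operatorname{logit}P(Y=1\mid x_A),\qquad \nu(x_A)=\tfrac12\sum_{y=0}^1\E(X\mid Y=y,x_A).
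\]
The function $\nu$ is affine with slope $\Sigma_{\cdot A}\Sigma_{AA}^{-1}$. So $t=b-\beta$ satisfies $\Sigma_{A\cdot}t_{[K]}=0$. The sets $A$ cover $[K]$, whence $t_{[K]}=0$ and then $t_0=0$. This proves (C5). Differentiating the same logarithms at $\beta$, in a direction $t$ orthogonal to all $D_j$, gives the same linear equations and proves (C3).

Now condition $X$ on a large cube. This preserves \eqref{model}, and it changes the gradient of each $m_j$ by a uniformly small amount on $\Theta$. Inequality \eqref{sep} below therefore persists with a smaller constant, and so do (C3) and (C5). If no slope is zero, (C2)(b) holds as well, and $\wh\beta_G$ is efficient.

\section{Conclusion}
Logistic regression does not require any subject to be fully observed. It requires that controls and cases reveal all blocks between them, in enough ways to determine $d$ coefficients. Under (C2), the equations \eqref{m} contain all the information, and the proposed estimators attain the efficiency bound.

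The results have limits. As in Tran et al.\ (2023), missingness depends only on $Y$ and finitely many strata. Efficiency is not claimed when a block has no effect in a stratum that lacks complete cases. Global identification at $N=d$ is not settled. Both estimators require a global optimization, and we have not studied their finite-sample behavior. Finally, identification without complete cases rests on the logit being additive across blocks.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem1}}
A square-integrable $\psi(O)$ with mean zero belongs to $\mT^\perp$ if and only if
\begin{equation}\label{perp}
\E(\psi\mid X,V)=0\quad\text{and}\quad\E(\psi\mid R,Y,V)=\E(\psi\mid Y,V).
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem1} (i)}
In both lines of \eqref{m}, $g_\beta e^{y\eta}=g'_\beta e^{y'\eta}$. Call this function $f$. Then $m_j(\beta)=0$ by \eqref{theta}. If $y=y'$, then $m_j$ does not depend on $b$. Otherwise (C1) permits differentiation under the integral. The first term gives the intercept, $Z$ and $S$ coordinates of $\int f\mX\,dQ_v$, and the second gives the $S^c$ coordinates. This is \eqref{D}.

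By \eqref{mar},
\[
\E(\varphi_c[g]\mid Y,X,V)=\delta_{yv}g-\theta_c(g),\qquad
\E(\varphi_c[g]\mid R,Y,V)=\delta_{yv}\bar g-\theta_c(g).
\]
The second identity gives the second part of \eqref{perp}. The first gives $\E(\psi_j\mid Y,X,V)=\delta_{yv}g_\beta-\delta_{y'v}g'_\beta$, whose mean given $(X,V)$ is $\one\{V=v\}\{1-H(\eta)\}(f-f)=0$. It also gives
\[
\E(\psi_j\sigma_R)=\E(\psi_j\sigma)=\int f\mX\,\big[\{y-H(\eta)\}-\{y'-H(\eta)\}\big]\,dQ_v=-D_j .
\]
Hence $t\T\ell_0=0$ if and only if $t\T D_j=0$ for all $j$. This identifies the range of $\mJ$.

\subsubsection*{Proof of Lemma~\ref{lem1} (ii)}
Let $\psi\in\mT^\perp$. Write $\psi=\sum_c\delta_c\psi^c(X_S)$ and $g_c=\pi_c\psi^c$. By the second part of \eqref{perp}, the functions $\psi^c$ with the same $(y,v)$ have the same mean given $(Y,V)=(y,v)$. Since $\sum_S\pi_S(y,v)=1$ and $\E\psi=0$, it follows that $\psi=\sum_c\varphi_c[g_c]$. The first part of \eqref{perp} says that, in each stratum,
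\begin{equation}\label{rel}
\sum_{c=(y,v,S)}g_c(x_S)\,e^{y\eta}=0\qquad Q_v\text{-almost everywhere}.
\end{equation}

Fix $v$. Call a family of functions $g_c(x_S)\in L^2(e^{y\eta}Q_v)$ that satisfies \eqref{rel} a \emph{relation}. Call it \emph{elementary} if its only nonzero terms are $(g_\beta,-g'_\beta)$ from \eqref{m}, with any measurable $h$. The map $(g_c)\mapsto\sum_c\varphi_c[g_c]$ is linear and continuous. The norm of an elementary relation is the $L^2$ norm of $h$ under a finite measure, and our list of functions $h$ has dense span in every such space. It therefore suffices to write each relation as a finite sum of elementary ones.

Under (C2)(a), subtract for each $c=(y,v,S)$ with $S\ne[K]$ the elementary relation between $c$ and $(y,v,[K])$ with $h=g_c$. The remainder involves only the two complete classes. It has the form $(he^\eta,-h)$ and is elementary.

Under (C2)(b), all the norms are equivalent to that of $L^2(\mu_1\otimes\dots\otimes\mu_K)$. Put $u_k=e^{\beta_k\T x_k}$. Since $u_k$ is not constant, $L^2(\mu_k)$ is the direct sum of $\operatorname{span}(1)$, $\operatorname{span}(u_k)$ and $\{1,u_k\}^\perp$. Let $P_{k0},P_{k1},P_{k2}$ be the associated bounded projections. For $\omega\in\{0,1,2\}^K$, put $P_\omega=\bigotimes_kP_{k\omega_k}$. These operators sum to the identity.

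Say that $c=(y,v,S)$ is \emph{active} for $\omega$ if $\omega_k=y$ for every $k\notin S$. The function $f_c=g_ce^{y\eta}$ lies in
\begin{equation}\label{Uc}
\mathcal U_c=\Big\{g(x_S)\prod_{k\notin S}u_k^{\,y}:g\in L^2\Big\}=\bigoplus_{\omega:\ c\text{ active for }\omega}\operatorname{range}P_\omega .
\end{equation}
Applying $P_\omega$ to \eqref{rel} gives $\sum_cP_\omega f_c=0$, and only active classes contribute. If there are any, fix one of them, $c_0$. The family $(P_\omega f_c)_c$ is the sum, over the other active $c$, of the families with $P_\omega f_c$ at $c$ and $-P_\omega f_c$ at $c_0$.

It remains to check that these two-term families are elementary after division by $e^{y\eta}$. Let $(y,v,S)$ and $(y',v,T)$ be active for $\omega$, and let $f\in\operatorname{range}P_\omega$. If $y=y'$, then $\omega_k=y$ outside $S\cap T$, so $fe^{-y\eta}$ is a function of $x_{S\cap T}$. If $(y,y')=(0,1)$, then $\omega_k=0$ outside $S$ and $\omega_k=1$ outside $T$. This forces $S\cup T=[K]$ and $f=h(x_{S\cap T})e^{a_v(\beta)+\beta_S\T x_S}$ for some $h$. These are the two forms in \eqref{m}. \hfill$\square$

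\subsection*{Proof of Theorem~\ref{thm1}}
Let $\mathcal O$ be the finite support of $O$. Define a linear map $A_b:\R^{\mC}\to\R^{\mathcal O}$ by
\[
(A_bq')(y,v,S,x_S)=\pi_S(y,v)\sum_{x':\,x'_S=x_S}p_b(y\mid x',v)\,q'(x',v).
\]
It preserves the sum of the coordinates, and $P=A_\beta q$ is the law of $O$.

\emph{The rank of $A_b$ is constant near $\beta$.} The map is block diagonal over strata. Under (C2)(a) the block is injective. Under (C2)(b) its row space is $\{1-H(b\T\mX)\}\sum_c\mathcal U_c$, with $\mathcal U_c$ formed at $b$. By \eqref{Uc}, its dimension is the sum of $\rank P_\omega$ over the $\omega$ that have an active class. This number is the same for all $b$ at which no $u_k$ is constant.

\emph{Consistency of $\wt\beta$.} The selection probabilities contribute a constant to the log-likelihood. Hence $\wt P=A_{\wt\beta}\wt q$ satisfies $\mathrm{KL}(\Pn\|\wt P)\le\mathrm{KL}(\Pn\|P)\to0$ almost surely, and $\wt P\to P$. By compactness and (C4), $\wt\beta\to\beta$. Moreover, the distance from $\wt q$ to the compact set $\mathcal Q$ of probability vectors $q'$ with $A_\beta q'=P$ tends to zero.

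\emph{Reduction to a regular model.} We remove the redundant parameters, as in Shapiro (1986). Let $\mathcal R$ be a complement of $\ker A_\beta$, and let $\mathcal R_0$ consist of its vectors with coordinate sum zero. For $b$ near $\beta$, the map $A_b$ is injective on $\mathcal R$ with a uniformly bounded inverse. Constancy of the rank gives $A_b\mathcal R=\operatorname{range}A_b$. Thus
\[
\wt P=A_{\wt\beta}(q+\wt t)\quad\text{for some }\wt t\in\mathcal R_0\text{ with }\wt t\to0 .
\]
For small $t\in\mathcal R_0$, $q+t$ is a positive probability vector. So $(\wt\beta,\wt t)$ is a consistent maximum likelihood estimator in the smooth multinomial model $A_b(q+t)$, with $(b,t)$ in a neighborhood of $(\beta,0)$.

The vectors with sum zero form the space $\mathcal R_0\oplus\ker A_\beta$. The scores for $t$ are therefore linearly independent and span the first family in the definition of $\mT$. The residual of $\sigma_R$ on these scores is $\ell$. Since $\mI$ is nonsingular by Lemma~\ref{lem1} and (C3), so is the Fisher information of this model. In a smooth multinomial model with positive cell probabilities and nonsingular information, a consistent maximum likelihood estimator has influence function equal to the inverse information times the score (van der Vaart, 1998, Theorem 5.39). This gives the stated expansion for $\wt\beta$.

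\emph{Effect of imputation.} Let $P^*(y,x,v)=\sum_o\Pn(o)w(x\mid o)$, where the sum is over the $o$ compatible with $(y,x,v)$. Since $\Pn(o)/\wt P(o)\to1$ for each $o$,
\[
P^*(y,x,v)=p_{\wt\beta}(y\mid x,v)\,\wt q(x,v)\{1+o_p(1)\}.
\]
The empirical law $P^M$ of the $nM$ completed records differs from $P^*$ by at most $|\mathcal O|/(nM)$ in each cell. With probability tending to one, $\wt\beta$ is interior to $\Theta$. The likelihood equation for $b$ then reads $\sum P^*\mX\{y-H(\wt\beta\T\mX)\}=0$. Hence the concave function $b\mapsto\sum P^M\log p_b$, whose gradient is $n^{-1/2}U_M(b)$, has gradient $O_p(1/n)$ at $\wt\beta$.

The functions $m_j$ depend only on the law of $O$. Therefore \eqref{D} holds with $Q_v$ computed from any $q'\in\mathcal Q$. By (C3), $\sum q'\mX^{\otimes2}$ is positive definite for each such $q'$, and uniformly so by compactness. With probability tending to one, the concave function above is thus strongly concave on a fixed neighborhood of $\beta$, with a fixed modulus. Its maximizer $\wh\beta_M$ exists, is unique, and satisfies $\wh\beta_M-\wt\beta=O_p(1/n)$. \hfill$\square$

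\subsection*{Proof of Theorem~\ref{thm2}}
Because $|h|\le1$, the functions $g_b$, $g_b'$ and their first two derivatives in $b$ are bounded on $\Theta$ by an envelope $Ce^{C\|X\|}$ that does not depend on $j$. It has all moments by (C1).

\emph{The initial estimator.} We use the following bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If functions $f_b$, $b\in\Theta$, have $F\in L^2$ both as envelope and as Lipschitz constant in $b$, then $\E\sup_b|\Pn f_b-\E f_b|\le C_\Theta\|F\|_2/\sqrt n$. Together with $\wh\pi_c-\pi_c=O_p(n^{-1/2})$, it yields
\[
\sum_j2^{-j}\sup_{b\in\Theta}|\wh m_j(b)-m_j(b)|=O_p(n^{-1/2}).
\]
There are $\kappa_0<\infty$ and $\gamma>0$ such that
\begin{equation}\label{sep}
\sum_{j\le\kappa_0}2^{-j}|m_j(b)|\ge\gamma\|b-\beta\|,\qquad b\in\Theta .
\end{equation}
Near $\beta$ this follows from (C3). Elsewhere it follows from (C5) and compactness. Comparing the criterion at $\check\beta$ and at $\beta$ now gives $\check\beta-\beta=O_p(n^{-1/2})$.

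\emph{Linearization.} Write $O_p^*(r_n)$ for a term that is $O_p(r_n\kappa^C)$ for some fixed $C$. Let $\psi=(\psi_j)_{j\le\kappa}$, let $D$ have rows $D_j\T$, and put $\Omega=\E\psi^{\otimes2}$ and $\Gamma=(\Omega+\kappa^{-1}\mathrm{Id})^{-1}$. Apply Chebyshev's inequality at $b=\beta$ and the Lipschitz bound in $b$, and sum over the entries. This shows that $\Pn\psi$, $\wh D-D$ and $\wh\Omega-\Omega$ are $O_p^*(n^{-1/2})$. Both $\Gamma$ and $\wh\Gamma$ have norm at most $\kappa$, so $\wh\Gamma-\Gamma=O_p^*(n^{-1/2})$. The identity
\[
\wh\theta_c(g)-\theta_c(g)-\Pn\varphi_c[g]=(\wh\pi_c^{-1}-\pi_c^{-1})\,\Pn\{\delta_c(g-\bar g)\}
\]
and Taylor's formula give
\begin{equation}\label{lin}
\wh m(\check\beta)=\Pn\psi+\wh D(\check\beta-\beta)+O_p^*(n^{-1}).
\end{equation}

\emph{The limiting weights.} Fix $t\in\R^d$. By Lemma~\ref{lem1}(i), $\alpha=-\Gamma Dt$ minimizes
\[
\E(t\T\ell_0-\alpha\T\psi)^2+\|\alpha\|^2/\kappa .
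\]
Any fixed finite combination of the $\psi_j$ is eventually admissible, and its penalty tends to zero. Since $t\T\ell_0$ lies in their closed span, the minimum tends to zero. Therefore $-D\T\Gamma\psi\to\ell_0$ in $L^2$, and $D\T\Gamma D=\E(-D\T\Gamma\psi\,\ell_0\T)\to\mJ$. It follows that $\wh\mJ\xrightarrow{p}\mJ$, which is nonsingular by (C3).

Substituting \eqref{lin} in \eqref{gmm} gives
\[
\wh\beta_G-\beta=-\wh\mJ^{-1}D\T\Gamma\,\Pn\psi+O_p^*(n^{-1})=\mJ^{-1}\Pn\ell_0+o_p(n^{-1/2}).
\]
The last step uses that $D\T\Gamma\psi+\ell_0$ has mean zero and vanishing variance. The central limit theorem and Lemma~\ref{lem1}(ii) complete the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm3}}
Let $\mF_v$ be the span of the functions $h(x_{S\cap T})e^{\beta_S\T x_S}$ over the covering pairs of stratum $v$. Genericity makes $u_k=e^{\beta_k\T x_k}$ one-to-one on $\mC_{kv}$. Choose a basis $e_{k0}=1,\ e_{k1}=u_k,\ e_{k2},\dots$ of the functions on $\mC_{kv}$. The products $e_\omega=\prod_ke_{k\omega_k}$ with $\omega\in\mathcal W_v$ form a basis of $\mF_v$. Since each $\mathcal U_c$ is also spanned by some of the products $e_\omega$,
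\begin{equation}\label{cap}
\mF_v=\Big(\sum_{c=(0,v,S)}\mathcal U_c\Big)\cap\Big(\sum_{c=(1,v,T)}\mathcal U_c\Big),\qquad\dim\mF_v=N_v .
\end{equation}
Let $F$ be the $|\mC|\times N$ matrix of these basis functions, each extended by zero to the other strata. Let $\mathbb X$ have rows $\mX(x,v)\T$, and put $Q=q\{1-H(\eta)\}$. Lemma~\ref{lem1} gives
\begin{equation}\label{rank}
\rank\mI=\rank\{F\T\operatorname{diag}(Q)\mathbb X\}\le\min(N,d).
\end{equation}

For $C\subseteq\mC$, a subscript $C$ selects the corresponding rows. For a subspace $\mE\subseteq\R^d$, define
\begin{gather*}
C(\mE)=\{(x,v)\in\mC:t\T\mX(x,v)\ne0\text{ for some }t\in\mE\},\\
\rho(\mE)=\rank F_{C(\mE)},\qquad \mK(\mE)=\{k\in[K]:t_k\ne0\text{ for some }t\in\mE\}.
\end{gather*}

\begin{lemma}\label{lem2}
Under the assumptions of Theorem~\ref{thm3}(ii), suppose that $\rho(\mE)<N$. Then $\rho(\mE)\ge\dim\mE$, and the inequality is strict if $|\mK(\mE)|\ge2$. If $\mK(\mE)=\{k\}$, then $k\in S\cap T$ for some covering pair $(S,T)$.
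\end{lemma}

\noindent\emph{Proof.} Write $\rho(\mE)=\sum_v\rho_v$, where $\rho_v$ is the dimension of the restriction of $\mF_v$ to the section $C_v$ of $C(\mE)$. Let $\mE_X$ be the projection of $\mE$ on the $X$ coordinates, and let $s=\dim\mE_X$. On the kernel of this projection, the map $t\mapsto(a_v(t))_{v:N_v\ge1}$ is injective by the spanning assumption. So at least $\dim\mE-s$ strata with $N_v\ge1$ lie entirely in $C(\mE)$. Each of them has $\rho_v=N_v\ge1$.

Now fix a stratum with $\rho_v<N_v$. It is not one of those just counted. For the two inequalities it suffices to show that $\rho_v\ge s$, strictly if $|\mK(\mE)|\ge2$. There is a nonzero $f\in\mF_v$ that vanishes on $C_v$. Choose $x^*$ with $f(x^*)\ne0$. Then $t\T\mX(x^*,v)=0$ for all $t\in\mE$.

The functionals $t\mapsto t_k\T(\xi-x_k^*)$, for $k\in[K]$ and $\xi\in\mC_{kv}$, span the dual of $\mE_X$. Select a basis from them, and let $B_k$ be the set of $\xi$ selected in block $k$. Thus $\sum_k|B_k|=s$. If $s\ge2$ and $|\mK(\mE)|\ge2$, a basis exchange lets us make two of the $B_k$ nonempty. Consider the box $\prod_k(B_k\cup\{x_k^*\})$. At any of its points $x\ne x^*$, the functional $t\mapsto t\T\mX(x,v)$ is a nonempty sum of distinct basis elements, so $x\in C_v$. On the box, $f$ is therefore a nonzero multiple of $\prod_k\iota_k$, where $\iota_k=\one\{x_k=x_k^*\}$.

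For each nonempty $B_k$, there is a basis of the functions on $B_k\cup\{x_k^*\}$ that begins with $1,u_k$ and in which $\iota_k$ has no zero coordinate. If $|B_k|=1$, this holds because $\iota_k$ is a multiple of neither $1$ nor $u_k$. If $|B_k|\ge2$, then $\iota_k\notin\operatorname{span}(1,u_k)$ because $u_k$ is one-to-one, and the basis can be completed so that its members sum to $\iota_k$. The restriction of $\mF_v$ to the box is spanned by a subset of the resulting product basis. It contains $\prod_k\iota_k$, which has no zero coordinate, so it contains every function on the box. Hence
\[
\rho_v\ge\prod_k(1+|B_k|)-1\ge s,
\]
and the last inequality is strict if two of the $B_k$ are nonempty.

The remaining case of the strict inequality is $s=1$ and $|\mK(\mE)|\ge2$. Here $N_v>\rho_v\ge1$, so $\mF_v$ contains $e^{\beta_S\T x_S}$ and $e^{\beta_{S'}\T x_{S'}}$ for two different sets $S,S'$. Indeed, if some covering pair has $j\in S\cap T$, take $S'=S\setminus\{j\}$. Otherwise each covering pair contributes one function, and there must be two pairs. If $\rho_v=1$, the two functions are proportional on $C_v$. For $k\in S\triangle S'$, genericity then makes $x_k$ constant on $C_v$. So $t\T\mX$ vanishes on a whole slice $\{x_k=\xi\}$ for every $t\in\mE$. This forces $t_j=0$ for all blocks $j\ne k$, a contradiction.

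Finally, let $\mK(\mE)=\{k\}$. Then $C_v$ contains a slice $\{x_k=\xi\}$, on which $f$ vanishes. Expand $f$ in the product basis of the other blocks, with coefficients that are functions of $x_k$. Some coefficient is nonzero. It vanishes at $\xi$, so it is a multiple of neither $1$ nor $u_k$. Thus $\mathcal W_v$ contains $\omega$ and $\omega'$, possibly equal, that agree outside $k$ and have $\omega_k\ne0$ and $\omega_k'\ne1$. The set $S$ associated with $\omega$ and the set $T$ associated with $\omega'$ form a covering pair with $k\in S\cap T$. \hfill$\square$

\subsubsection*{Rank of the information}
By the Cauchy--Binet formula, a minor of order $r$ of the matrix in \eqref{rank} is a homogeneous polynomial in $Q$. For $|C|=r$, the coefficient of $\prod_{(x,v)\in C}Q(x,v)$ is a minor of $F_C$ times a minor of $\mathbb X_C$. For almost every $q$, the rank is therefore the largest size of a set of rows that is linearly independent in both $F$ and $\mathbb X$. The matroid intersection theorem (Edmonds, 1970) states that this size equals
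\[
\min_{C\subseteq\mC}\{\rank F_C+\rank\mathbb X_{\mC\setminus C}\}.
\]
Given $C$, let $\mE=\ker\mathbb X_{\mC\setminus C}$. Then $C\supseteq C(\mE)$. By Lemma~\ref{lem2}, the expression in braces is at least $\min(N,\dim\mE)+d-\dim\mE\ge\min(N,d)$. This proves the rank formula.

\subsubsection*{Failure of identification when $N<d$}
We use the rank argument of Rothenberg (1971). Suppose that $\rank\mI=N<d$ at $(\beta,q)$. This holds for every $q$ when $N=0$, and for almost every $q$ in part (ii).

Consider the map $(b,q')\mapsto A_bq'$, with $q'$ a positive probability vector. Its differential has rank $\rank A_b-1+\rank\mI(b,q')$, and the projection of its kernel on the $b$ coordinates is $\ker\mI(b,q')$. Near $(\beta,q)$, $\rank A_b$ is constant and $\rank\mI\le N$. The rank of the differential thus has a local maximum at $(\beta,q)$, and by lower semicontinuity it is locally constant. By the constant rank theorem, the level set through $(\beta,q)$ is a manifold tangent to the kernel. Since $\ker\mI\ne\{0\}$, $b$ is not locally constant on it. If $N=0$, its projection on $b$ is a submersion and covers a neighborhood of $\beta$.

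\subsubsection*{Global identification when $N>d$}
For $b\ne\beta$, let $C=\{(x,v):(b-\beta)\T\mX\ne0\}$ and $\mE=\ker\mathbb X_{\mC\setminus C}$. Then $b-\beta\in\mE$ and $C(\mE)=C$. There are finitely many sets $C$, so we fix one. We show that, for almost every $q$, no $b$ with this $C$ is equivalent to $\beta$. Recall that an equivalent $b$ satisfies all the equations $m(b)=0$.

If $b$ and $\beta$ have the same $X$ coefficients, the equations with $h=1$ give $a_v(b)=a_v(\beta)$ whenever $N_v\ge1$. Hence $b=\beta$, which disposes of $\mK(\mE)=\emptyset$. Next suppose that $\mK(\mE)=\{k\}$ and $\rho(\mE)<N$. Use the covering pair from Lemma~\ref{lem2} with $h=\one\{x_k=\xi\}$. This gives $a_v(b-\beta)+(b_k-\beta_k)\T\xi=0$ for all $\xi\in\mC_{kv}$. So $b_k=\beta_k$, and again $b=\beta$. In every other case, Lemma~\ref{lem2} and $N>d$ give
\begin{equation}\label{strict}
\rho(\mE)>\dim\mE .
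\end{equation}

Let $\mathcal A$ be the space of functions $g(y,x,v)$ that, for each $(y,v)$, are sums of functions of $x_S$ over the classes $(y,v,S)$. Their means are determined by the law of $O$. Put
\[
\mN_b=\{g\in\mathcal A:\ g(0,x,v)+e^{b\T\mX}g(1,x,v)=0\text{ on }\mC\}.
\]
Thus $g\in\mN_b$ exactly when $\E_{b,q'}g=0$ for all $q'$. For generic $b$, Equation~\eqref{cap} at $b$ shows that $\dim\mN_b=N$. Generic values are dense, and the dimension of a kernel cannot drop in a limit. So $\dim\mN_b\ge N$ for every $b$. An element of $\mN_\beta$ lies in $\mN_b$ exactly when $g(0,\cdot)$ vanishes on $C$. Hence $\dim(\mN_b\cap\mN_\beta)=N-\rho(\mE)$.

If $b$ is equivalent to $\beta$, then $q$ belongs to
\[
\Lambda_b=\{q'\in\R^{\mC}:\E_{\beta,q'}g=0\text{ for all }g\in\mN_b\},
\]
where the mean is extended linearly in $q'$. The codimension of $\Lambda_b$ is $\dim\mN_b-\dim(\mN_b\cap\mN_\beta)\ge\rho(\mE)$.

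The spaces $\mN_b$ and $\Lambda_b$ are found by solving two successive linear systems. Sort the values of $b$ into finitely many sets according to a nonvanishing minor of maximal order in each system. On each set, Cramer's rule gives a basis of $\Lambda_b$ that extends smoothly to a relatively open subset of $\beta+\mE$. The union of the $\Lambda_b$ therefore lies in finitely many smooth images of open sets of dimension at most $\dim\mE+|\mC|-\rho(\mE)$. This is less than $|\mC|$ by \eqref{strict}, so the union is a null set in $\R^{\mC}$. Being a cone, it also meets the probability simplex in a null set. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop}}
(i) From \eqref{Phi}, $\E(\Phi\mid Y,X,V)=\sigma$ and $\E(\Phi\mid R,Y,V)=\sigma_\emptyset$. By \eqref{perp}, the coordinates of $\Phi$ lie in $\mT^\perp$, and so $\E(\Phi\ell\T)=\E(\Phi\sigma\T)=G$. Therefore
\[
\Delta_{M1}-\mI^{-1}=\E\{(G^{-1}\Phi-\mI^{-1}\ell)^{\otimes2}\}.
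\]

(ii) Choose $d$ equations that are available under $\pi^0$ and have linearly independent $D_j$. These vectors do not depend on $\varepsilon$, and $\E\psi_j^2$ stays bounded as $\varepsilon\downarrow0$. By Lemma~\ref{lem1}(i), $(t\T D_j)^2\le\E(\psi_j^2)\,t\T\mI t$ for every $t$. So $\mI^{-1}$ is bounded.

Keeping only the complete cases in \eqref{Phi} gives
\[
\varepsilon\,\E(\Phi^{\otimes2})\succeq\E\Big\{\sigma-(1-\varepsilon)\sum_S\pi_S^0\sigma_S\Big\}^{\otimes2}\longrightarrow\E\Big\{\sigma-\sum_S\pi_S^0\sigma_S\Big\}^{\otimes2}.
\]
It suffices to show that the limit is positive definite. Let $t$ lie in its kernel. Multiplying $t\T(\sigma-\sum_S\pi^0_S\sigma_S)=0$ by $t\T\sigma$ and taking means gives $\sum_S\E[\pi_S^0\{t\T(\sigma-\sigma_S)\}^2]=0$. Since $\pi^0_\emptyset>0$, $t\T\sigma$ is a function of $(Y,V)$. Comparing $Y=0$ with $Y=1$ shows that $t\T\mX$ and $t\T\mX H(\eta)$ are both constant in each stratum. By (C2)(b), $H(\eta)$ is not constant in any stratum. Hence $t\T\mX=0$, and so $t=0$.

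(iii) Let $X_1,X_2\in\{-1,1\}$ have mean zero and $\E(X_1X_2)=1/2$. Take $\beta=(0,\log3,0)\T$, and give each pattern probability $1/4$. Independent variables $Z$ and $W$ without effect may be appended. The selection probabilities are positive and all variables are bounded. The two functions $\Phi$ and $\Psi$ in condition (C2) of Tran et al.\ have conditional mean $\sigma$ given $(Y,X,V)$, so their second-moment matrices dominate $G$. All three of their conditions therefore hold.

Put $Y^*=2Y-1$. Then $\E(Y^*\mid X)=X_1/2$, $\E(X_1\mid Y)=Y^*/2$ and $\E(X_2\mid Y)=Y^*/4$. The $X_2$ coordinate of $\sigma$ is $X_2Y^*/2-X_1X_2/4$. In the limit, a record with no imputed block or with two imputed blocks has the true law. In a record with exactly one imputed block, $X_1$ and $X_2$ have the true margins given $Y$ but are conditionally independent. For such a record this coordinate has mean $1/8-1/32=3/32$, and these records make up half of the sample.

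The donor frequencies converge, and the conditional variance due to imputation is $O(1/n)$. Hence this coordinate of $n^{-1/2}U_M(\beta)$ tends in probability to $3/64$. The Jacobian of $n^{-1/2}U_M(b)$ is bounded uniformly in $b$, $n$ and $M$. With probability tending to one, every root therefore stays a fixed distance from $\beta$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anderson, J. A. (1979). Multivariate logistic compounds. \emph{Biometrika}, 66, 17--26.
\item Angrist, J. D., and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. \emph{Journal of the American Statistical Association}, 87, 328--336.
\item Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
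\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.
\item Carrasco, M., and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16, 797--834.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.
\item Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. \emph{Biometrika}, 98, 459--471.
\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.
\item Evans, K., Sun, B., Robins, J., and Tchetgen Tchetgen, E. J. (2018). Doubly robust regression analysis for data fusion. arXiv:1808.07309.
\item Goel, S., Kane, D. M., and Klivans, A. R. (2019). Learning Ising models with independent failures. In \emph{Proceedings of the 32nd Conference on Learning Theory}.
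\item Ibrahim, J. G. (1990). Incomplete data in generalized linear models. \emph{Journal of the American Statistical Association}, 85, 765--769.
\item Kalton, G., and Kish, L. (1984). Some efficient random imputation methods. \emph{Communications in Statistics -- Theory and Methods}, 13, 1919--1939.
\item Lee, S. M., Le, T. N., Tran, P. L., and Li, C. S. (2023). Estimation of logistic regression with covariates missing separately or simultaneously via multiple imputation methods. \emph{Computational Statistics}, 38, 899--934.
\item Loh, P.-L., and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{The Annals of Statistics}, 40, 1637--1664.
\item Raghunathan, T. E., and Grizzle, J. E. (1995). A split questionnaire survey design. \emph{Journal of the American Statistical Association}, 90, 54--63.
\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
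\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.
\item Rothenberg, T. J. (1971). Identification in parametric models. \emph{Econometrica}, 39, 577--591.
\item Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika}, 63, 581--592.
\item Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. \emph{Journal of the American Statistical Association}, 81, 142--149.
\item Tran, P. L., Lee, S. M., Le, T. N., and Li, C. S. (2023). Large-sample properties of multiple imputation estimators for parameters of logistic regression with covariates missing at random separately or simultaneously. arXiv:2312.10958.
\item Vach, W., and Schumacher, M. (1993). Logistic regression with incompletely observed categorical covariates: a comparison of three approaches. \emph{Biometrika}, 80, 353--362.
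\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, C. Y., Wang, S., Zhao, L. P., and Ou, S. T. (1997). Weighted semiparametric estimation in regression analysis with missing covariate data. \emph{Journal of the American Statistical Association}, 92, 512--525.
\item Wang, D., and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. \emph{The Annals of Statistics}, 37, 490--517.
\item Xu, Q., Testa, L., Lei, J., and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158 (revised 2026).
\end{list}}

\end{document}
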